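# The Price of Decentralized Gain Computation in Resilient Distributed $H_\infty$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed observers that reject biasing attacks can be designed so that each node computes its gains without knowing the sensors of the other nodes. We ask how much disturbance attenuation this costs. We consider a time-invariant plant without exponentially growing modes, a strongly connected network of linear time-invariant attack detectors driven by innovations, and attacks that may bias every component of every observer. One local design rule must serve all bounded sensors for which resilience is possible. Let $\gamma_*$ be the best $H_\infty$ level attainable when all sensor models are known. For a stable plant of order at least three, some rule attains $O(\gamma_*^2)$, and no piecewise continuous rule has a smaller exponent. For constant position, velocity and acceleration models of a target in three dimensions, the sharp exponents are 3, 4 and 5. Stable plants of order two are exceptional: piecewise Lipschitz rules still square the level, whereas a continuous rule built from a fractal curve loses only a constant factor.

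## 1 Introduction

A network of observers can be misled by an adversary who takes over some nodes and adds biases to their dynamics [3]. Ugrinovskii [1], [2] showed how to cancel such biases by feedback from a second network, made of attack detectors. His design, which builds on [4], begins with a setup step that does not involve the sensors. Each node then computes its gains from the plant model and its own sensor model. The conditions in [1] suffice for a prescribed $H_\infty$ level. They do not compare this level with the level $\gamma_*$ available to a designer who knows all the sensors.

This paper makes that comparison, for general classes of local design rules. We consider time-invariant plants without exponentially growing modes, linear time-invariant detectors, and attacks in arbitrary directions. The loss is in general a power of $\gamma_*$. We bound the exponent from above using the largest Jordan block of the plant on the imaginary axis. We bound it from below using the second largest block for piecewise Lipschitz rules, and the third largest for piecewise continuous rules. The attack model adds one to the block sizes at the origin, so even stable plants are affected. For stable plants we obtain the exact exponent in every order. We also show that for these plants a target level announced at the setup can be met within a constant factor whenever it is feasible.

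Earlier designs deal with the missing information in several ways. Coupling gains are chosen globally in [5], [6], computed by communication between neighbours in [7], and adapted online in [8]. For neutrally stable plants, arbitrary positive coupling gains ensure convergence [9], [10]. These works do not bound the loss of attenuation common to all local designs. The idea of comparing designs based on limited model information with the optimal design is taken from Langbort and Delvenne [11] and Farokhi et al. [12], who studied linear quadratic state feedback. The exponent two has an analogue in the loss of acceleration of first-order methods that do not know the strong convexity constant [13]. Our nodes, however, may apply nonlinear functions to their own sensor models, and for stable plants of order two this freedom removes the loss.

The main step in the lower bound shows that, once three Jordan blocks are available, this freedom is useless. The coefficients of the closed-loop characteristic polynomial are nonnegative kernels of finite rank. If such a kernel is continuous and vanishes on incident points and lines in the plane, then near some incident pair it vanishes to second order. Gaining regularity by averaging is a familiar device for functional equations [14] and Schur multipliers [15]; here we apply it alternately to the two factors of the kernel.

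*Notation*: A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is the supremum of this norm on the imaginary axis. The letter $c$ denotes positive constants, not always the same. They may depend on the plant and the graph, and in lower bounds on the design rule, but not on the sensors. We write $f\asymp g$ if $f\le cg$ and $g\le cf$. Zero counts as an imaginary number.

## 2 Biasing attacks on a network of observers

Consider a strongly connected directed graph with $N\ge2$ nodes, and let $\mathbf N_i$ be the set of nodes that transmit to node $i$. The plant, the measurements and the communicated estimates are

$$\dot x=Ax+Bw,\qquad y_i=C_ix+v_i,\qquad c_{ij}=\hat x_j+v_{ij},\quad j\in\mathbf N_i. \tag{1}$$

Here $x\in\mathbf R^n$, and $w,v_i,v_{ij}$ are $L_2$ disturbances. **Throughout, $A$ has no eigenvalues with positive real part.** Each $C_i$ is an $n\times n$ matrix with $\|C_i\|\le1$; a sensor with fewer outputs is padded with zero rows. We write $C=[C_1'\ \dots\ C_N']'$, and denote the smallest singular value of $C$ by $\delta$.

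Node $i$ runs the observer

$$\dot{\hat x}_i=A\hat x_i+u_i+f_i, \tag{2}$$

where $f_i\in\mathbf R^n$ is the attack and $u_i$ is a correction. The errors $e_i=x-\hat x_i$ and the innovations $\zeta_i=y_i-C_i\hat x_i$, $\zeta_{ij}=c_{ij}-\hat x_i$ satisfy

$$\dot e_i=Ae_i-u_i-f_i+Bw,\qquad \zeta_i=C_ie_i+v_i,\qquad \zeta_{ij}=e_i-e_j+v_{ij}. \tag{3}$$

The correction is produced by a *detector*. This is any finite-dimensional linear time-invariant system with state $\mu_i$, inputs $\zeta_i,\zeta_{ij},m_j$ ($j\in\mathbf N_i$), and outputs $u_i,m_i$. As in [1], the detectors are not attacked and their messages $m_i$ are noise-free. We allow messages of any dimension. We also allow direct feedthrough without algebraic loops: all message components are ordered, and each may feed through only to later ones. Thus signals can be relayed across the graph, which separates the cost of missing models from the cost of missing signals. Remark 2 treats messages without feedthrough.

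Attacks are described by the tracking model of [1], [3] with unit gain:

$$f_i=\hat f_i-\nu_i,\qquad \dot{\hat f}_i=-\nu_i,\qquad \hat f_i(0)=0,\qquad \nu_i\in L_2. \tag{4}$$

Equivalently, $f_i=-\frac{s+1}{s}\nu_i$. Every sum of a constant and an $L_2$ signal has this form. In the notation of [1], we have taken $D_i=W_{ij}=H_{ij}=F_i=G_i=I$. The time-invariant versions of the observers in [1] are then special cases of (2).

## 3 Problem Formulation

Let $\mathbf e=[e_1'\ \dots\ e_N']'$, and let $M$ be the state matrix of the closed-loop system with state $(\mathbf e,\mu_1,\dots,\mu_N)$. Its entries are polynomials in the entries of the $C_i$ and the detector coefficients.

The network is *resilient* if $M$ is Hurwitz and the transfer matrix from $(f_1,\dots,f_N)$ to $\mathbf e$ vanishes at $s=0$. Its *level* $\gamma$ is then the $H_\infty$ norm from all the signals $w,v_i,v_{ij},\nu_i$ to $\mathbf e$. This last transfer matrix is strictly proper, so $\mathbf e,\dot{\mathbf e}\in L_2$. By (3), $-u_i$ tracks $f_i$ in the $L_2$ sense. Hence a resilient network also identifies the attack, as required in [1].

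We call $C$ *admissible* if a resilient network exists for it, and write $\gamma_*(C)$ for the infimum of the levels of such networks.

A *rule* $\mathcal D$ fixes the dimensions and ordering of the messages, and gives each node $i$ a map from its own matrix $C_i$ to a state-space model of its detector. The rule may depend on $A$, $B$ and the graph. It is *valid* if it yields a resilient network for every admissible $C$. The level of that network is denoted by $\gamma_{\mathcal D}(C)$.

A rule is *polynomial*, *Lipschitz* or *continuous* if its detectors have fixed orders and their coefficients depend on $C_i$ in that way. It is *piecewise continuous* if, for every node and every affine family of sensors indexed by an open box, the order is locally constant and the coefficients are continuous on an open dense subset of the box. It is *piecewise Lipschitz* if the coefficients are locally Lipschitz on such a subset. Semialgebraic functions are smooth on an open dense set. Therefore rules assembled from finitely many rank decisions, matrix operations and stabilizing solutions of algebraic Riccati equations are piecewise Lipschitz.

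The problem is to find the least *exponent* $\kappa$ such that some valid rule in a given class satisfies $\gamma_{\mathcal D}(C)\le c\,\gamma_*(C)^\kappa$ for all admissible $C$.

For $1\le r\le n$ and imaginary $\lambda$, let $d_r(\lambda)$ be the size of the $r$th largest Jordan block of $A$ at $\lambda$, or zero if there are fewer than $r$ blocks. The answer will be expressed through the integers

$$k_r=\max\Big\{d_r(0)+1,\ \max_{\lambda\ne0}d_r(\lambda)\Big\}. \tag{5}$$

If $A$ is Hurwitz, every $k_r$ equals one.

## 4 Design of resilient observers from local data

### 4.1 Analysis of error dynamics

Let $a(s)$ be the minimal polynomial of $A$. Then $R(s)=a(s)(sI-A)^{-1}$ is a monic polynomial matrix of degree $\deg a-1$. A function of $C$ is *separable* if it is a finite sum of products $g_1(C_1)\cdots g_N(C_N)$. All our designs use the following lemma.

**Lemma 1.** *Let $q(s)$ be a real monic polynomial and $p=s\,a\,q$. Let $E(s)$ be a real $n\times nN$ polynomial matrix of degree less than $\deg p$, and put $D=pI+EC$. If $\det D$ is Hurwitz, there is a resilient network with*

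$$\gamma\le c\Big(1+\big\|D^{-1}\big[(s+1)qR\quad E\big]\big\|_\infty\Big). \tag{6}$$

*Suppose $\deg q$ is fixed and the coefficients of $q$ and $E$ are separable functions with polynomial, Lipschitz or continuous factors. Then these networks are produced by a rule of the same type.*

*Proof.* Fix a spanning tree directed away from node 1. A node $i\ne1$ with parent $j$ uses $u_i=(A+2I+s^{-1}I)\zeta_{ij}$. By (3) and (4),

$$(s+1)^2e_i=\big((A+2I)s+I\big)(e_j-v_{ij})+sBw+(s+1)\nu_i .$$

These nodes form a stable cascade which rejects constant attacks and does not depend on $C$. It remains to control $e_1$.

Let $\tilde\zeta_i$ be $\zeta_i$ minus $C_i$ times the sum of the link innovations on the tree path from 1 to $i$. The sum telescopes, so the stacked vector is $\tilde\zeta=Ce_1+\tilde v$. Here $\tilde v$ is a linear combination of the $v_i,v_{ij}$ with bounded coefficients. Define $u_1$ by

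$$s\,q(s)R(s)\,u_1=E(s)\tilde\zeta. \tag{7}$$

This controller is proper. Realize it in observer canonical form, with characteristic polynomial $\det(sqR)$. Multiplying the first equation in (3) by $sqR$ gives

$$De_1=qR\,\big(sBw+(s+1)\nu_1\big)-E\tilde v .$$

The characteristic polynomial of this loop is $\det\big(sqR\,(sI-A)+EC\big)=\det D$. The transfer matrix from $f_1$ to $e_1$ is $-D^{-1}sqR$, which vanishes at zero. This proves resilience and (6).

To implement (7), store its state at node 1 and relay the innovations there. Under the last hypothesis, every term of the realization is a scalar signal multiplied by a product $g_1(C_1)\cdots g_N(C_N)$. Send this signal along a closed walk through all the nodes, and let each node apply its own factor once. No node uses another node's sensor model, and no algebraic loop is created. ∎

**Lemma 2.** *$C$ is admissible if and only if $\delta>0$, and in that case $\sqrt N/\delta\le\gamma_*(C)\le c/\delta$.*

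*Proof.* Take a unit vector $z$ with $\|Cz\|=\delta$. Apply the constant inputs $f_i=Az$ and $v_i=-C_iz$, with all other inputs zero. The state $e_i=z$, $\mu_i=0$ is an equilibrium, because all innovations vanish. In a resilient network the $f_i$ contribute nothing to the steady-state error. Hence $\sqrt N\le\gamma\delta$.

Conversely, let $\delta>0$. Apply Lemma 1 with $q=1$ and $E=\big((s+1)^{\deg p}-p\big)(C'C)^{-1}C'$. Then $D=(s+1)^{\deg p}I$. Since $\delta\le\sqrt N$, (6) gives $\gamma\le c/\delta$. ∎

### 4.2 The design algorithms

The design in Lemma 2 uses $(C'C)^{-1}$, which no node knows. We give two ways to avoid this inverse.

#### 4.2.1 A polynomial rule

**Lemma 3.** *There is a valid polynomial rule with $\gamma_{\mathcal D}(C)\le c\,\delta^{-k_1-1}$.*

*Proof.* We use the classical polynomials of a lossless ladder terminated by a resistor. For $0\le\tau\le1$ let

$$P_0=1,\quad P_1=s,\quad P_{k+1}=sP_k+\tau P_{k-1},\qquad Q_k(s,\tau)=P_k+\tau P_{k-1}.$$

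Each $Q_k$ is monic of degree $k$, and $Q_k(s,0)=s^k$. At $s=\mathrm i\omega$ the numbers $P_k/\mathrm i^k$ are real, so

$$|Q_k|^2=|P_k|^2+\tau^2|P_{k-1}|^2\ge\tau\big(|P_k|^2+\tau|P_{k-1}|^2\big).$$

The last bracket is homogeneous of degree $2k$ in $(\omega,\sqrt\tau)$. It vanishes only at the origin: for $\tau=0$ it equals $\omega^{2k}$, and for $\tau>0$ the recurrence excludes common zeros of $P_k$ and $P_{k-1}$. Therefore

$$|Q_k(\mathrm i\omega,\tau)|\ge c\sqrt\tau\,(|\omega|+\sqrt\tau)^k. \tag{8}$$

By induction, if $\operatorname{Re}s>0$, then $P_{k-1}\neq 0$ and $\operatorname{Re}(P_k/P_{k-1})>0$. Together with (8), this shows that $Q_k$ is Hurwitz for $\tau>0$.

Take $q=1$ and write $p=sa=a_-(s)\prod_\lambda(s-\lambda)^{k(\lambda)}$, where $a_-$ is Hurwitz and $\lambda$ runs over the distinct imaginary roots. By (5), the largest $k(\lambda)$ is $k_1$. Put

$$\Delta(s,\tau)=a_-(s)\prod_\lambda Q_{k(\lambda)}(s-\lambda,\tau).$$

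This is a real polynomial, it is Hurwitz in $s$ for $\tau>0$, and $\Delta(s,0)=p(s)$.

For given $\omega$, apply (8) to the factor whose $\lambda$ is nearest to $\mathrm i\omega$. In every other factor, $|\mathrm i\omega-\lambda|$ is at least half the smallest gap between the roots. On that closed set the factor has no zeros for $\tau\in[0,1]$. Being monic, it is at least $c(1+|\omega|)^{k(\lambda)}$ in modulus there. We obtain

$$|\Delta(\mathrm i\omega,\tau)|\ge c\,\tau^{(k_1+1)/2}(1+|\omega|)^{\deg p},\qquad |\Delta(\mathrm i\omega,\tau)|\ge c\sqrt\tau\,|p(\mathrm i\omega)|. \tag{9}$$

Write $\Delta=p+\tau\Delta_1(s,\tau)$, and set $J=C'C/N$ and $E=\Delta_1(s,J)C'/N$. Then $\deg E<\deg p$, the coefficients of $E$ are bounded polynomial functions of $C$, and $D=\Delta(s,J)$. The symmetric matrix $J$ has its eigenvalues in $[\delta^2/N,1]$. Lemma 1 and the first bound in (9) complete the proof. ∎

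#### 4.2.2 Rules for stable plants

The second design is a filtered version of the heavy ball method [16]. It needs only a damping coefficient of the same order as $\delta$.

**Lemma 4.** *Let $A$ be Hurwitz and $\alpha,\beta,\delta>0$. The network of Lemma 1 with $q=s(s+\alpha)+\beta$ and $E=a(s)(s+\alpha)C'$ is resilient. If $\alpha\ge\|C\|$ and $\beta/\alpha\le\delta$, its level is at most $c\,\alpha/\beta$, with $c$ independent of $\alpha$ and $\beta$.*

*Proof.* The polynomial $\det D$ is the product of $a^n$ and the cubics $s^3+\alpha s^2+(\beta+\tau)s+\alpha\tau$, where $\tau$ runs over the eigenvalues of $C'C$. These cubics satisfy the Routh criterion.

Put $h(s)=\beta/(s+\alpha)$ and $h_0=\beta/\alpha$. The matrix in (6) equals

$$\big((s^2+sh)I+C'C\big)^{-1}\big[(s+h)(s+1)(sI-A)^{-1}\quad C'\big].$$

At $s=\mathrm i\omega$ we have $|h|\le h_0\le\sqrt\tau\le\alpha$, and $(s+1)(sI-A)^{-1}$ is bounded. By the singular value decomposition of $C$, it suffices to prove

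$$|\tau-\omega^2+\mathrm i\omega h|\ge c\,h_0(|\omega|+\sqrt\tau).$$

If $|\omega|\le\sqrt\tau/3$, the left side is at least $5\tau/9$. If $|\omega|\ge3\sqrt\tau$, it is at least $5\omega^2/9$. In the remaining range it is at least

$$|\omega|\operatorname{Re}h=|\omega|\,h_0\frac{\alpha^2}{\alpha^2+\omega^2}\ge\frac{|\omega|h_0}{10}.$$

Each case gives the required bound. ∎

**Lemma 5.** *If $A$ is Hurwitz and $n\le2$, there is a valid continuous rule with $\gamma_{\mathcal D}(C)\le c/\delta$. For $n=1$ it can be taken Lipschitz.*

*Proof.* For $n=1$, use Lemma 4 with $\alpha=\sqrt N$ and $\beta=\sum_i|C_i|$.

For $n=2$ we use Assouad's theorem [17]: a doubling metric space, with its metric replaced by the square root, has a bi-Lipschitz embedding in a finite-dimensional Euclidean space. Apply it to the lines through the origin in $\mathbf R^2$. This gives a bounded continuous map $\phi$ on nonzero row vectors, a curve of von Koch type, with

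$$\|\phi(\rho)-\phi(\tilde\rho)\|^2\asymp|\sin\angle(\rho,\tilde\rho)|.$$

Let $\rho_1,\dots,\rho_{2N}$ be the rows of $C$. Define

$$\alpha=\sum_l\|\rho_l\|,\qquad \beta=c_0\sum_{l<l'}\|\rho_l\|\,\|\rho_{l'}\|\,\|\phi(\rho_l)-\phi(\rho_{l'})\|^2,$$

where terms with a zero row are zero. Expanding the squares shows that $\beta$ is separable with continuous factors, and so is $\alpha$.

We have $\|C\|\le\alpha\le c\|C\|$. Each summand in $\beta$ is comparable to the absolute value of a $2\times2$ minor of $C$. By the Cauchy–Binet formula, $\beta/c_0\asymp(\det C'C)^{1/2}=\|C\|\delta$. For a small constant $c_0$, therefore, $c\delta\le\beta/\alpha\le\delta$. Now apply Lemmas 1 and 4. ∎

### 4.3 Limits on the performance of local rules

#### 4.3.1 Nonnegative kernels of finite rank

For $r\in\{2,3\}$ and $\theta,\eta\in\mathbf R^{r-1}$, put

$$\varepsilon(\theta,\eta)=\begin{cases}\theta-\eta,&r=2,\\ \theta_2+\eta_2-\theta_1\eta_1,&r=3.\end{cases} \tag{10}$$

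A pair $(\theta,\eta)$ is *incident* if $\varepsilon=0$. For $r=3$ this says that the point $\theta$ lies on the line with coordinates $\eta$. A *window* is a product $O\times O'$ of open sets which contains an incident pair.

**Lemma 6.** *Let $K(\theta,\eta)=V(\eta)'U(\theta)$ on a window, where $U$ and $V$ take values in a finite-dimensional Euclidean space. Assume that they are locally Lipschitz if $r=2$, and continuous if $r=3$. If $K\ge0$ everywhere and $K=0$ at incident pairs, then $K\le c\,\varepsilon^2$ on some smaller window.*

*Proof.* For $r=2$, near an incident pair,

$$K(\theta,\eta)\le K(\theta,\eta)+K(\eta,\theta)=-\big(V(\theta)-V(\eta)\big)'\big(U(\theta)-U(\eta)\big)\le c\,\varepsilon^2 .$$

For $r=3$ we use two standard facts about the Sobolev spaces $H^\sigma$ on the plane, $\sigma\ge0$.

- The Radon transform $\mathcal RF(\eta)=\int F(t,t\eta_1-\eta_2)\,dt$ maps compactly supported $H^\sigma$ functions into $H^{\sigma+1/2}_{\rm loc}$ [18, Section II.5].
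- A smooth function of finitely many continuous $H^\sigma_{\rm loc}$ functions is again in $H^\sigma_{\rm loc}$ [19, Lemma A.9].

*Step 1: smoothing one factor.* In this step let $U,V$ be continuous matrix functions with $V'U=0$ at the incident pairs of a window $O\times O'$, and let $U\in H^\sigma_{\rm loc}$. We construct, on a smaller window, a continuous orthogonal projector $\tilde V(\eta)\in H^{\sigma+1/2}_{\rm loc}$ whose range contains that of $V(\eta)$, and such that $\tilde V'U=0$ at incident pairs.

Choose a smooth function $\varphi\ge0$, compactly supported in $O$ and positive at the first member of some incident pair. Replace $O$ by $\{\varphi>0\}$. The matrix $G=\mathcal R(\varphi UU')$ is continuous, positive semidefinite and in $H^{\sigma+1/2}_{\rm loc}$. Since $z'Gz=\mathcal R(\varphi\|U'z\|^2)$,

$$\ker G(\eta)=\{z:\ z'U(\theta)=0\text{ for all }\theta\in O\text{ incident with }\eta\}.$$

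The points of $O'$ that are incident with some point of $O$ form a nonempty open set. The subset of it on which $G$ has its largest rank is also nonempty and open. Take this subset as the new $O'$, and let $\tilde V$ be the orthogonal projector onto $\ker G$. The rank is now constant, so locally $\tilde V=\frac1{2\pi\mathrm i}\oint(zI-G)^{-1}dz$ over a fixed small circle around zero. This is a smooth function of $G$. Hence $\tilde V$ has all the stated properties.

*Step 2: division by $\varepsilon$.* The function $\varepsilon$ is symmetric in $\theta$ and $\eta$, so Step 1 applies to either factor. Start with $\sigma=0$ and apply it eight times, replacing the two factors alternately. Their ranges only grow. On a smaller window we obtain a projector $\Pi(\theta)\in H^4_{\rm loc}\subset C^2$ such that, for the original $U$ and $V$,

$$\Pi U=U,\qquad V'\Pi=0\ \text{ at incident pairs}.$$

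The point $(\theta_1,\theta_2-\varepsilon)$ is incident with $\eta$. Near an incident pair, Taylor's formula thus gives $0=V'\Pi-\varepsilon V'\partial_2\Pi+O(\varepsilon^2)$. Multiplying by $U(\theta)$ yields

$$K=\varepsilon K_1+O(\varepsilon^2),\qquad K_1(\theta,\eta)=V(\eta)'\,\partial_2\Pi(\theta)\,U(\theta). \tag{11}$$

The kernel $K_1$ again has finite rank and continuous factors. Nonnegativity of $K$ has not been used so far.

*Step 3: a second division.* Approach an incident pair with $\varepsilon$ of each sign. Since $K\ge0$, (11) shows that $K_1$ vanishes at that pair. Step 2 can therefore be applied to $K_1$, and gives $K_1=O(|\varepsilon|)$ on a smaller window. Substitution in (11) completes the proof. ∎

#### 4.3.2 Slow poles and the attenuation level

**Lemma 7.** *Let $k\ge1$ and $r_0>0$. Let $g_\varepsilon$ be rational functions, indexed by a sequence $\varepsilon\downarrow0$, which converge uniformly on $r_0\le|s|\le4r_0$ to a function $g_0$ with $\oint_{|s|=r_0}s^{k-1}g_0\,ds\ne0$. Suppose that the poles $z_l$ of $g_\varepsilon$ in $|s|\le4r_0$, counted with multiplicity, are bounded in number and satisfy*

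$$-c\,\varepsilon^2\le\operatorname{Re}z_l<0,\qquad |z_l|\le c\,\varepsilon. \tag{12}$$

*Then $\|g_\varepsilon\|_\infty\ge c\,\varepsilon^{-k-1}$ for small $\varepsilon$.*

*Proof.* Let $g_-$ be the sum of the principal parts of $g_\varepsilon$ at the $z_l$. Cauchy's formula on the outer circle bounds $g_\varepsilon-g_-$ uniformly for $|s|\le2r_0$. On the inner circle it bounds $g_-$ uniformly for $|s|\ge2r_0$. Thus $\|g_-\|_\infty\le\|g_\varepsilon\|_\infty+c$.

Put $b(s)=\prod_l(s-z_l)/(s+\bar z_l)$. The function $bg_-$ is analytic in the closed left half-plane. Hence $s^{k-1}g_-(1-b)^{k+1}$ has the same residues there as $s^{k-1}g_-$, and it is $O(|s|^{-3})$ at infinity. It follows that

$$\Big|\oint_{|s|=r_0}s^{k-1}g_\varepsilon\,ds\Big|\le\|g_-\|_\infty\,\|s(1-b)\|_\infty^{k-1}\int_{-\infty}^{\infty}|1-b(\mathrm i\omega)|^2d\omega .$$

The factors of $b$ have modulus one on the imaginary axis, so there $|1-b|\le\sum_l2|\operatorname{Re}z_l|/|s+\bar z_l|$. This gives

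$$\|s(1-b)\|_\infty\le4\sum_l|z_l|\le c\,\varepsilon,\qquad \int|1-b|^2d\omega\le c\sum_l|\operatorname{Re}z_l|\le c\,\varepsilon^2 .$$

The contour integral has a nonzero limit, and the claim follows. ∎

**Lemma 8.** *Let $r\in\{2,3\}$ and $n\ge r$. Let $\mathcal D$ be a valid rule, piecewise Lipschitz if $r=2$ and piecewise continuous if $r=3$. Then there is a sequence of admissible $C$ along which $\delta\to0$ and $\gamma_{\mathcal D}(C)\ge c\,\delta^{-k_r-1}$.*

*Proof.* Choose an imaginary $\lambda$ attaining the maximum in (5), and put $d=d_r(\lambda)$. Thus $k_r=d+1$ if $\lambda=0$, and $k_r=d$ otherwise.

*Step 1: the sensors.* If $d=0$, let $X_1,\dots,X_r$ be any independent real vectors. If $d\ge1$, form $X_1,\dots,X_r$ from the first $d$ vectors of $r$ independent Jordan chains at $\lambda$, taking real and imaginary parts if $\lambda\ne0$. Then $AX_l=X_l\Lambda$ for a common real Jordan block $\Lambda$. In both cases, complete the columns to a basis and write $x=X_0\xi_0+X_1\xi_1+\dots+X_r\xi_r$. For $\theta,\eta\in(-1,1)^{r-1}$, assign the following outputs.

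| | Node 1 | Every other node |
|---|---|---|
| $r=2$ | $\xi_0,\ \ \xi_2-\theta\xi_1$ | $\xi_2-\eta\xi_1$ |
| $r=3$ | $\xi_0,\ \ \xi_2-\theta_1\xi_1,\ \ \xi_3-\theta_2\xi_1$ | $\xi_3-\eta_1\xi_2+\eta_2\xi_1$ |

Scale them by a constant so that $\|C_i\|\le1$. A linear combination of these outputs with bounded coefficients equals $\varepsilon\xi_1$. Moreover, $\xi_1$ and the outputs of node 1 determine $x$. On the kernel of $C_1$ the other outputs are constant multiples of $\varepsilon\xi_1$. Hence $\delta\asymp|\varepsilon|$. At an incident pair $\ker C$ is nonzero, and if $d\ge1$ its complexification contains a Jordan chain $x_1,\dots,x_d$ at $\lambda$.

Both coordinate projections of the manifold of incident pairs are open maps. So there is a window on which all detector orders are constant and all coefficients have the assumed regularity.

*Step 2: the slow poles.* On this window let $\chi(s)=\det(sI-M)$ and

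$$\psi(s)=\chi(s+\lambda)\chi(s-\lambda)=\sum_j\psi_j(\theta,\eta)s^j .$$

This polynomial is real and monic. It is Hurwitz when $\varepsilon\ne0$, because the rule is valid. By continuity, all $\psi_j\ge0$ throughout the window. Each $\psi_j$ is a polynomial in the data of node 1, which depend only on $\theta$, and the data of the other nodes, which depend only on $\eta$. It therefore has the form $V(\eta)'U(\theta)$.

Let $\ell$ be the least multiplicity of the root zero of $\psi$ over the incident pairs of the window. Shrink the window around a minimizing pair so that $\psi_\ell\ne0$. The kernels $\psi_0,\dots,\psi_{\ell-1}$ vanish at all incident pairs. Applying Lemma 6 to them in turn gives a window on which $\psi_j\le c\,\varepsilon^2$ for all $j<\ell$. Fix an incident *base pair* in it, and a sequence of pairs tending to the base pair with $\varepsilon\downarrow0$.

Choose $r_0$ so that, at the base pair, $\psi$ has no roots in $0<|s|\le4r_0$. If $\lambda\ne0$, also require $4r_0<|\lambda|$. Far enough along the sequence, $\psi$ has exactly $\ell$ roots $z_1,\dots,z_\ell$ in this disc. As in the perturbation analysis of stable matrices [20], we examine their first two power sums. By the formula

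$$\sum_lz_l^j=\frac1{2\pi\mathrm i}\oint_{|s|=r_0}s^j\,\frac{d\psi/ds}{\psi}\,ds,\qquad j=1,2,$$

these are analytic functions of the coefficients of $\psi$. They vanish when $\psi_0=\dots=\psi_{\ell-1}=0$, and so they are $O(\varepsilon^2)$. All the roots have negative real parts. Consequently

$$\sum_l|\operatorname{Re}z_l|=-\sum_lz_l=O(\varepsilon^2),\qquad \sum_l|z_l|^2=2\sum_l(\operatorname{Re}z_l)^2-\sum_lz_l^2=O(\varepsilon^2).$$

Thus (12) holds.

*Step 3: the response to an attack.* Let $S(s)$ be the transfer matrix from $f$ to $e_1$ when $f_1=\dots=f_N=-f$. Along the sequence, $s^{-1}S$ has no pole at zero, and $\|\frac{s+1}sS\|_\infty\le\sqrt N\gamma_{\mathcal D}$ by (4).

At the base pair, for $x\in\ker C$, the state with all $e_i=x$ and $\mu_i=0$ produces no innovations. So $M$ maps it to the state with all $e_i=Ax$ and $\mu_i=0$. Therefore, at the base pair,

$$S(s)(sI-A)x=x\qquad\text{for all complex }x\in\ker C. \tag{13}$$

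Define $g(s)=s^{-1}y\,S(s)\,z(s)$, where the row $y$ and the column $z(s)$ are fixed at the base pair as follows.

- If $d=0$, take a nonzero $x\in\ker C$, $yx=1$ and $z(s)=(sI-A)x$.
- If $d\ge1$, take $z=x_d$, $yx_1=1$ and $yx_l=0$ for $l>1$.

In the second case $(sI-A)^{-1}x_d=\sum_l(s-\lambda)^{l-d-1}x_l$ lies in $\ker C$. In both cases (13) gives $g=s^{-1}(s-\lambda)^{-d}$ at the base pair. This function has a pole of order exactly $k_r$ at $\lambda$.

Along the sequence, $\|g\|_\infty\le c\,\gamma_{\mathcal D}$. The functions $g(s+\lambda)$ converge uniformly on the annulus $r_0\le|s|\le4r_0$. Their poles in the disc are among the $z_l$, with multiplicity. Lemma 7 yields $\gamma_{\mathcal D}\ge c\,\varepsilon^{-k_r-1}\ge c\,\delta^{-k_r-1}$. ∎

### 4.4 The main result

**Theorem 1.** *Consider the network of Section 2, with a strongly connected graph on $N\ge2$ nodes and a matrix $A$ that has no eigenvalues with positive real part.*

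1. *There is a valid polynomial rule with $\gamma_{\mathcal D}(C)\le c\,\gamma_*(C)^{k_1+1}$ for all admissible $C$.*
2. *If $n\ge2$, every valid piecewise Lipschitz rule satisfies $\gamma_{\mathcal D}\ge c\,\gamma_*^{k_2+1}$ along some sequence of admissible sensors with $\gamma_*\to\infty$.*
3. *If $n\ge3$, every valid piecewise continuous rule satisfies $\gamma_{\mathcal D}\ge c\,\gamma_*^{k_3+1}$ along some such sequence.*
4. *If $A$ is Hurwitz and $n\le2$, there is a valid continuous rule with $\gamma_{\mathcal D}(C)\le c\,\gamma_*(C)$ for all admissible $C$. For $n=1$ it can be taken Lipschitz.*
5. *If $A$ is Hurwitz, then for every $\bar\gamma\ge1$ there is a valid polynomial rule with $\gamma_{\mathcal D}(C)\le c\,\bar\gamma$ whenever $\gamma_*(C)\le\bar\gamma$. The constant does not depend on $\bar\gamma$.*

*Proof.* By Lemma 2, $\gamma_*\asymp1/\delta$. Statement 1 then follows from Lemma 3, statements 2 and 3 from Lemma 8, and statement 4 from Lemma 5. For statement 5, use Lemma 4 with $\alpha=\sqrt N$ and $\beta=N/\bar\gamma$. If $\gamma_*\le\bar\gamma$, Lemma 2 gives $\beta/\alpha\le\delta$, and the level is at most $c\,\bar\gamma$. ∎

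The least exponent is thus $k_1+1$ for piecewise Lipschitz rules whenever $k_1=k_2$, and for piecewise continuous rules whenever $k_1=k_3$. In particular, the theorem gives the following exact values.

| Plant | Piecewise Lipschitz rules | Piecewise continuous rules |
|---|---|---|
| Hurwitz, $n=1$ | 1 | 1 |
| Hurwitz, $n=2$ | 2 | 1 |
| Hurwitz, $n\ge3$ | 2 | 2 |
| Three or more chains of $d$ integrators each | $d+2$ | $d+2$ |

**Remark 1.** For a stable plant and no attacks, the choice $u_i=0$ has a level independent of the sensors. The exponent two therefore comes from asking for resilience and local computation together. Statement 5 also clarifies the role of a prescribed level, such as the one in the setup of [1]. For a stable plant, a rule can be tuned to any one level within a constant factor. When $n\ge3$, no piecewise continuous rule is so tuned to all levels at once.

**Remark 2.** Statements 1–3 remain true if messages may depend only on detector states, as in [1]. The lower bounds in Lemmas 2 and 8 apply unchanged. The designs in Lemmas 2 and 3 have $q=1$, so only the input terms of (7) cross the network. Put a lag $1/(s+1)$ in each hop, and equalize the number of lags on all paths. By Hermite interpolation, node 1 can add a stable proper filter so that the total scalar factor $F(s)$ has $1-F$ vanishing at the imaginary roots of $p$, with their multiplicities. This replaces $\Delta$ by $\Delta-(1-F)(\Delta-p)$. On the imaginary axis,

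$$|1-F|\le c\,|p|\,(1+|\omega|)^{-\deg p},\qquad|\Delta-p|\le c\,\tau(1+|\omega|)^{\deg p}.$$

By the second bound in (9), the relative change in $\Delta$ is at most $c\sqrt\tau$. The small gain theorem now preserves Lemma 3 if $J$ and $C'/N$ are multiplied by a small constant $\tau_0$. It preserves Lemma 2 if $(s+1)^{\deg p}$ is replaced by $\Delta(s,\tau_0)$.

## 5 Conclusion

For the resilient observer networks considered here, computing the gains from local sensor models can raise the attainable $H_\infty$ level to a power governed by the Jordan structure of the plant and the attack model. Among piecewise Lipschitz and among piecewise continuous rules, we have determined this power for all stable plants and for all plants without exponentially growing modes that have $k_1=k_3$. For other Jordan structures our upper and lower bounds may differ. Time-varying or adaptive detectors, attacks confined to a subspace, and rules with no continuity at all are not covered.
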